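# Identical projections and rotational symmetry of smooth convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies when identically distributed one-dimensional projections must come from a symmetry. We consider the uniform distribution on a convex body in $\mathbb R^3$ with $C^\infty$ boundary. If, with positive probability, a random projection is reproduced up to scale in infinitely many directions, then the body is an affine image of a body of revolution. The same conclusion holds if, for a set of directions of positive measure, the centroids of parallel sections lie in a plane. In every dimension $d\ge 4$, infinitely repeated projections can occur for a smooth convex body with only finitely many affine symmetries. As an application, we determine exactly for which smooth convex bodies in $\mathbb R^3$ two random projections identify the axes of symmetry.

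*Keywords:* axial symmetry, random projections, body of revolution, centroid curve, geometric tomography

*2020 MSC:* 52A15, 62H05, 53A15

## 1. Introduction

One-dimensional projections are a standard tool for studying multivariate symmetry. They determine a distribution [4], and under a moment condition a single random projection separates it from any fixed alternative [5]. This leads to tests of invariance under a given group [7]. Finding an unknown symmetry raises a converse question. Every symmetry produces directions with identically distributed projections, but do such coincidences reveal a symmetry?

Cholaquidis, Fraiman, Hernández-Banadik and Nagy [3] gave an answer in the plane: under Carleman's condition, infinitely many identical projections force spherical symmetry. They deduced that two random projections identify the axes of symmetry, and applied this to the uniform distribution on a region of a radiograph. They also noted that the first statement fails in $\mathbb R^3$. For general distributions in space, even infinite repetition of almost every projection implies no continuous symmetry (Example 1).

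We show that the planar principle does have an analogue for uniform distributions on convex bodies in $\mathbb R^3$ with $C^\infty$ boundary. Either almost every projection occurs, up to scale, in only finitely many directions, or the body is an affine image of a body of revolution (Theorem 1). Dimension three is the last in which infinite repetition forces a continuous symmetry of such a body (Theorem 2). Theorem 3 gives the consequence for identifying axes.

The result also concerns a classical object, the curve of centroids of parallel sections. These curves are all straight exactly for ellipsoids; see Blaschke [2] and Meyer and Reisner [11], and Eaton [6] for the probabilistic counterpart. Theorem 1 settles the next case for smooth bodies in $\mathbb R^3$: the curves are all planar exactly for affine bodies of revolution. We know of no earlier proof of this. Related characterizations of rotational symmetry assume equivalences or symmetries of the shadows of the body [12, 13]. Kim, Yaskin and Zvavitch [10] study section volumes whose directions are not recorded.

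Our proof uses two kinds of information. Moments show that the directions with a common projection form algebraic curves. The Laplace transform gives two differential equations along these curves, which we analyze at their complex points at infinity. Such an analysis is familiar from polynomially integrable billiards [1, 8]. The final step uses an integral inequality of Ivaki and Milman [9].

## 2. Setup and motivation

Let $K\subset\mathbb R^d$ be a convex body with centroid at the origin, and let $X$ be uniform on $K$. We call $K$ *smooth* if its boundary is $C^\infty$; the curvature may vanish. Let $\nu$ be the uniform distribution on $\mathbb S^{d-1}$. For $\xi\in\mathbb S^{d-1}$, put

$$H(\xi)=\{\eta\in\mathbb S^{d-1}:\eta^\top X\overset d=\xi^\top X\},\qquad \widetilde H(\xi)=\{\eta\in\mathbb R^d:\eta^\top X\overset d=\xi^\top X\}.$$

The set $\widetilde H(\xi)$ has one point for each direction that reproduces the projection on $\xi$ up to scale.

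**Definition 1.** The *centroid curve* in direction $\xi$ is $t\mapsto\mathbb E[X\mid\xi^\top X=t]$. A body in $\mathbb R^3$ is a *body of revolution* if it is invariant under all rotations about some line.

**Example 1.** Remove from a ball in $\mathbb R^3$ a small concentric ellipsoid with three distinct semiaxes. For the uniform distribution on the remainder, the projection on $\xi\in\mathbb S^2$ depends only on one quadratic form in $\xi$. Almost every projection is therefore repeated along a curve, yet the affine symmetry group is finite.

The moments $m_q(\xi)=\mathbb E(\xi^\top X)^q$ are homogeneous polynomials on $\mathbb R^d$, and they determine the law of $\xi^\top X$.

**Lemma 1.** *Let $d=3$. Suppose that, for a set of $\xi$ of positive measure, $\widetilde H(\xi)$ is infinite or the centroid curve is planar. Then*

$$\det(\operatorname{grad}m_p,\operatorname{grad}m_q,\operatorname{grad}m_r)\equiv0\quad\text{for all }p,q,r.\tag{1}$$

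*Proof.* Suppose that one determinant is not identically zero. The polynomial map $(m_p,m_q,m_r)$ is then generically finite, so $\widetilde H(\xi)$ is finite for almost every $\xi$.

Moreover, $\operatorname{grad}m_q(\xi)=q\,\mathbb E[(\xi^\top X)^{q-1}X]$ lies in the linear span of the centroid curve. A plane containing this curve contains $\mathbb EX=0$. Hence the curve can be planar only where the determinant vanishes. ∎

## 3. Theoretical results

### 3.1. On rotational symmetry in dimension three

**Theorem 1.** *For a smooth convex body $K\subset\mathbb R^3$, the following are equivalent.*

*(a) $\widetilde H(\xi)$ is infinite for a set of directions of positive measure.*

*(b) The centroid curve is planar for a set of directions of positive measure.*

*(c) $K$ is an affine image of a body of revolution.*

Let $h>0$ be the support function of $K$ on $\mathbb S^2$, and let $\nabla$ be the spherical covariant derivative. Let $\Omega$ be the nonempty open set of outer normals at points of positive Gauss curvature. On $\Omega$, the function $h$ is smooth, the tensor $A=\nabla^2h+hI$ is positive definite, and $S=\det A$ is the reciprocal Gauss curvature. Throughout, $C$ is a nonzero constant whose value may change.

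The theorem rests on the following proposition, proved in Sections 3.2–3.4.

**Proposition 1.** *Let $K\subset\mathbb R^3$ be a smooth convex body satisfying (1), with covariance a multiple of the identity. Suppose that $K$ is not a body of revolution. Then every nonempty open subset of $\{\xi\in\Omega:\nabla h\neq0\}$ contains a nonempty open set on which*

$$S=Ch^{-j}\quad\text{for some }j\in\{-2,0,1,3,4\}.$$

*Proof of Theorem 1.* All three conditions are invariant under invertible linear maps. A body of revolution satisfies (a). It also satisfies (b), by its mirror symmetry in a plane containing the axis and $\xi$.

Conversely, assume (a) or (b), and make the covariance a multiple of the identity. By Lemma 1, (1) holds. Suppose that $K$ is not a body of revolution. Where $h$ is locally constant, so is $S=h^2$. Proposition 1 and continuity therefore give, on all of $\Omega$,

$$|\nabla\log S|\le4|\nabla\log h|,\qquad\langle\nabla\log(h^4S),\nabla h\rangle\ge0.\tag{2}$$

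If $\Omega\ne\mathbb S^2$, take a geodesic arc in $\Omega$ ending at some $\xi\notin\Omega$. Since $\log h$ is Lipschitz, $S$ is bounded on this arc. The corresponding boundary points accumulate at a point with normal $\xi$ and positive curvature, a contradiction. Thus $\Omega=\mathbb S^2$.

We now argue as in [9]. The local Brunn–Minkowski inequality states that, for smooth $f$,

$$2\int f^2hS\,d\nu\le\int h^2S\,\langle A^{-1}\nabla f,\nabla f\rangle\,d\nu\quad\text{whenever }\int fhS\,d\nu=0.\tag{3}$$

The coordinates of the boundary point $h\xi+\nabla h$ satisfy the side condition, because the centroid is zero. Summing (3) over them gives

$$2\int(h^2+|\nabla h|^2)hS\,d\nu\le\int h^2S(\Delta h+2h)\,d\nu.$$

After integration by parts, this reads

$$\int h^2S\,\langle\nabla\log(h^4S),\nabla h\rangle\,d\nu\le0.$$

By (2), the integrand vanishes. So only $j=4$ occurs in Proposition 1, and $h^4S$ is constant. A smooth positively curved body with $h^4S$ constant is an ellipsoid [2], [14, Section 10.5]. By our normalization $K$ is a ball, a contradiction. ∎

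**Corollary 1.** *For a smooth convex body $K\subset\mathbb R^3$, the set $H(\xi)$ is infinite for a set of directions of positive measure if and only if $K$ is an ellipsoid or a body of revolution.*

*Proof.* Both classes have the property. Conversely, Theorem 1 shows that all moments are polynomials in $m_2(\xi)$ and one nonzero linear form $u^\top\xi$. If they are all polynomials in $m_2$ alone, then $K$ is an ellipsoid.

Otherwise their gradients span the plane of $\operatorname{grad}m_2$ and $u$ at almost every point. The first part of the proof of Lemma 1 applies with $|\xi|^2$ added to the moments. It gives $\det(\xi,u,\operatorname{grad}m_2)\equiv0$. Thus $m_2$, and with it every moment, is invariant under rotations about $u$. ∎

### 3.2. Two equations along the level curves

Until the end of Section 3.4 we assume the hypotheses of Proposition 1. Let

$$\mathcal Q=\{\xi\in\mathbb C^3:\xi_1^2+\xi_2^2+\xi_3^2=1\},$$

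with the complex bilinear extension of the round metric. A curve is *null* if this metric vanishes on its tangents.

**Lemma 2.** *There is a real polynomial $F$, mapping $\mathcal Q$ onto $\mathbb C$, such that the law of $\xi^\top X$ is constant along each regular level arc of $F$ in $\mathbb S^2$. For all but finitely many $c$, the curve $\{F=c\}\subset\mathcal Q$ is smooth and irreducible.*

*Proof.* Since $K$ is not a ball, some moment $m$ is nonconstant on $\mathcal Q$. It is then nonconstant on one of the lines that rule $\mathcal Q$. The integral closure of $\mathbb C[m]$ in $\mathbb C(\mathcal Q)$ lies in $\mathbb C[\mathcal Q]$. It is the coordinate ring of a smooth affine curve dominated by that line, so it equals $\mathbb C[F]$ for some $F$. The ring is stable under conjugation, so $F$ can be chosen real. The restriction of $F$ to the line is onto.

The field $\mathbb C(F)$ is algebraically closed in $\mathbb C(\mathcal Q)$, and Bertini's theorems [15] give the assertion about the fibers. Finally, (1) applied to $m_2,m,m_q$ shows that every $m_q$ is constant along the level arcs. ∎

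Fix a small open set $U\subset\Omega$ on which $\nabla h$ and $\nabla F$ do not vanish and the level arcs of $F$ are connected. We shall shrink $U$ when convenient. The law of $\xi^\top X$ determines $h(\xi)$, so on $U$ we have $F=c(h)$, with $c$ smooth and $c'\ne0$. Primes denote derivatives with respect to $h$.

Put $v=|\nabla h|$ and $n=\nabla h/v$. Let $t$ be a unit tangent to the level arcs, and write a dot for differentiation along $t$. Put

$$a=A(t,t),\qquad\mu=\dot v/a.$$

**Lemma 3.** *On $U$ there is a positive smooth function $\sigma$ such that*

$$\det A=\sigma(h).\tag{4}$$

*Moreover, with $\phi=\log\sigma$,*

$$av^2\left[3\phi''-3T_1^2-(\phi'-T_1)^2-3(4+h\phi')T_2-4T_3\right]\ \text{is a function of }h,\tag{5}$$

*where*

$$T_1=\frac{a-h}{v^2}\Big(\frac\sigma{a^2}-1-\mu^2\Big)+\frac{\dot\mu}v,\quad T_2=\frac{1+\mu^2}{v^2}+\frac\sigma{a^2v^2},\quad T_3=\frac\sigma{a^4v^2}\Big(\dot a+2(a-h)\frac{\dot v}v\Big)^2.$$

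*Proof.* Near the boundary point with normal $\xi$, write $\partial K$ as the graph of $h(\xi)-u$ over $\xi^\perp$. The function $u$ has a nondegenerate minimum equal to zero. Laplace's method gives, as $\lambda\to\infty$,

$$\int_Ke^{\lambda\xi^\top x}dx=2\pi\lambda^{-2}e^{\lambda h}\sqrt S\,\big(1+b/\lambda+O(\lambda^{-2})\big).$$

In linear coordinates where the Hessian of $u$ at its minimum is the identity, and with repeated indices summed,

$$b=-\tfrac18u_{iijj}+\tfrac18u_{iik}u_{jjk}+\tfrac1{12}u_{ijk}u_{ijk}.$$

The integral is constant along level arcs, so $S$ and $b$ are functions of $h$.

Up to an additive constant, the Legendre transform of $u$ is $g(\eta)=h(\xi+\eta)$, $\eta\perp\xi$, with $h$ extended homogeneously. In the dual coordinates,

$$u_{ijk}=-g_{ijk},\qquad u_{iijj}=-g_{iijj}+g_{iik}g_{jjk}+2g_{ijk}g_{ijk}.$$

It follows that $24b=3(\log\det\operatorname{Hess}g)_{ii}-g_{ijk}g_{ijk}$.

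In orthonormal coordinates, $\det\operatorname{Hess}g=S\,(1+|\eta|^2)^{-2}$. At $\eta=0$, the second and third derivatives of $g$ are $A$ and the symmetric tensor $\nabla A$. Hence

$$24b=3\operatorname{tr}(A^{-1}\nabla^2\log S)-12\operatorname{tr}A^{-1}-|\nabla A|_A^2,$$

where the last norm is taken in the metric $A$.

Since $A(t,n)=\dot v$, the frame $f_1=t/\sqrt a$, $f_2=\sqrt{a/\sigma}\,(n-\mu t)$ is $A$-orthonormal. With $\Gamma=av^2/\sigma$, we have

$$\operatorname{tr}A^{-1}=\Gamma T_2,\qquad\operatorname{tr}(A^{-1}\nabla^2\log S)=\Gamma\phi''+\phi'(2-h\Gamma T_2).$$

Write $A_{ijk}$ for the components of $\nabla A$ in this frame. Differentiate $A(t,t)=a$ and $A(t,n-\mu t)=0$ along $t$, using $\nabla_tn=(a-h)t/v$. This gives

$$A_{111}^2=\Gamma T_3,\qquad A_{112}=\sqrt\Gamma\,T_1.$$

Differentiating (4) gives $A_{122}=-A_{111}$ and $A_{222}=\sqrt\Gamma(\phi'-T_1)$. Therefore $24b-6\phi'$ equals $\Gamma$ times the bracket in (5). ∎

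For a fixed value of $h$, both (4) and (5) are rational identities in $\xi$ on a real arc of $\{F=c(h)\}$. Their coefficients involve finitely many derivatives of $c$ and $\sigma$. By irreducibility, they hold on the whole complex curve. At complex points, derivatives of $h$ are defined from $F=c(h)$ by the chain rule.

### 3.3. The level curves at infinity

First, $|\nabla F|^2$ is not algebraic over $\mathbb C(F)$. Otherwise $v$ would be a function of $h$, so that $A(t,n)=0$ and $A(n,n)=h+vv'$. By (4), the geodesic curvature $(a-h)/v$ would be constant on each level arc. The arcs would then be parallel circles, and all moments would be invariant under rotations about their axis. This is excluded by hypothesis.

Consequently, $|\nabla F|^2$ is nonconstant on the generic level curve, and has a pole on one of its branches at infinity. To describe that branch, put

$$\zeta_0=\xi_1+i\xi_2=1/\delta,\qquad\zeta_1=-i\xi_3=z,\qquad\zeta_2=\xi_1-i\xi_2=\delta(1+z^2),\qquad s=\delta z.$$

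The quadric is $\zeta_0\zeta_2-\zeta_1^2=1$, and its metric is $-(ds^2+d\delta^2)/\delta^2$. Its linear isometries include translations of $s$, the interchange of $\zeta_0$ and $\zeta_2$, and

$$(\zeta_0,\zeta_1,\zeta_2)\mapsto(\zeta_0-2\lambda\zeta_1+\lambda^2\zeta_2,\ \zeta_1-\lambda\zeta_2,\ \zeta_2).\tag{6}$$

We use these as changes of coordinates.

After a rotation and a translation of $s$, the branch tends to $(s,\delta)=(0,0)$. The Newton–Puiseux theorem over the algebraic closure of $\mathbb C(c)$ gives

$$z=\psi(\delta)+y\,\delta^k+\cdots,\tag{7}$$

with increasing rational exponents greater than $-1$. Here $y$ is the first coefficient that depends on $c$, and $\psi$ is the finite sum of the earlier terms. By (6), we may assume that the first term of $\psi$ is not a multiple of $\delta$.

Substitute $z=\psi+Y\delta^k$ in $F$. The result is a finite sum of powers of $\delta$, with coefficients polynomial in $Y$. Since $y$ is nonconstant and $F=c$ on (7), the lowest power is $\delta^0$:

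$$F=P(Y)+\sum_{q>0}P_q(Y)\delta^q,\qquad P(y)=c.\tag{8}$$

Let $e=\deg P$. For generic $c$, the implicit function theorem gives a convergent branch of the form (7) for each of the $e$ roots of $P(Y)=c$. We regard these roots as functions of $h$.

**Lemma 4.** *One of the following holds.*

*(I) $\psi=0$ and $k>0$. For a constant $\tau$ and a branch $L$ of $\sqrt{h^2-\tau}$,*

$$kL=h+(k^2-1)y/y',\qquad Ly''=ky'.\tag{9}$$

*(II) $\psi=\pm i$, $k>0$ and $y=C(h-\beta)^{k+2}$ for a constant $\beta$. In this case put $L=h-\beta$.*

*(III) $y$ is affine in $h$, and no branch $z=\psi+O(\delta^k)$ is null or geodesic. In this case put $L=1$.*

*Moreover, $\sigma=1/(L\chi^3)$, where $\chi$ is affine in cases II and III, and*

$$L^2\chi''+h\chi'=\chi$$

*in case I. The same case, with the same $k$, holds for every root of $P(Y)=c$.*

*Proof.* Write the level curves as $z=z(\delta,h)$. Let $D=\delta\,\partial_\delta$ at fixed $h$, and put

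$$p=z+Dz,\qquad w^2=1+p^2,\qquad M=p-hz',\qquad B=w^2M-Dp.$$

The vectors $\delta\partial_s$ and $D$ have Gram determinant one, and a direct computation gives

$$A(\delta\partial_s,\delta\partial_s)=\frac{z'^2M-z''}{z'^3},\qquad A(\delta\partial_s,D)=\frac{pMz'-Dz'}{z'^2},\qquad A(D,D)=\frac B{z'}.$$

Thus (4) becomes

$$Bz''+(Dz')^2=z'^2(M^2-M\,Dp)+2pMz'\,Dz'-\sigma z'^4.\tag{10}$$

Up to irrelevant signs of $t$ and $v$,

$$t=\frac iwD,\qquad v=\frac{iw}{z'},\qquad a=-\frac B{z'w^2}.\tag{11}$$

A curve is null when $w\equiv0$, and a non-null curve is geodesic when $w^2p-Dp\equiv0$.

All limits below are taken as $\delta\to0$. Every Puiseux series $f$ satisfies $\dot f=O(f/w)$. In each case we shall find that $1/a$ is bounded, and then

$$T_3=O\big((awv)^{-2}\big)=O(z'^4/B^2).\tag{12}$$

*Case I: $\psi=0$.* The pole of $v$ forces $k>0$. Then $w\to1$ and $a\to a_0=h+(k^2-1)y/y'$. The terms of order $2k$ in (10) give $a_0y''=k^2y'$, so $a_0\neq0$. Differentiating the definition of $a_0$ now gives $a_0a_0'=k^2h$. Hence $a_0=kL$, which proves (9).

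Since $\mu\sim-ikv/a_0$ and $\dot\mu\sim-k^2v/a_0$, we obtain

$$T_1\to-h/L^2,\qquad T_2\to-1/L^2.$$

*Case II: $\psi=\pm i$.* Here $k>0$, and by symmetry we may take $\psi=i$. Then

$$w^2\sim2i(k+1)y\delta^k,\qquad B\sim-(k+1)(k+2)y\delta^k.$$

The terms of order $2k$ in (10) give $(k+2)yy''=(k+1)y'^2$, so $y=C(h-\beta)^{k+2}$. By (11), $a$ has a pole, $wv$ has a nonzero finite limit, and

$$\mu^2\to-\frac{k^2}{(k+2)^2},\qquad\frac a{v^2}\to\frac{(k+2)y'}{4(k+1)y},\qquad\frac{\dot\mu}v\to0.$$

Hence $T_1\to-1/(h-\beta)$ and $T_2\to0$.

*Case III: all other $\psi$.* Let $q<k$ be the exponent of the first term of $\psi$, or of its second term if the first is $\pm i$. The orders in $\delta$ are as follows.

| | $p$ | $w^2$ | $B$ |
|---|---|---|---|
| $q<0$ | $q$ | $2q$ | $3q$ |
| $q\ge0$, first term not $\pm i$ | $q$ | $0$ | $q$ |
| first term $\pm i$ | $0$ | $q$ | $q$ |

The second row uses $q\ne1$. In every row the leading terms of $w^2$ and $B$ depend only on $\psi$, and $B\sim w^2p-Dp$. This proves the assertion about null and geodesic branches.

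The table shows that $z'/B$, $z'p^2/B$ and $z'^3/B$ tend to zero. Dividing (10) by $Bz'$ therefore gives $y''=0$. By (11) and the table, $1/a$, $1/(aw^2)$ and $a/v^2$ also tend to zero. Since $\mu/v=O(1/(aw))$ and $\dot\mu/v=O(1/(aw^2))$, we get $T_1\to0$ and $T_2\to0$.

In all three cases $av^2$ has a pole, $T_1\to-L'/L$, and $T_3\to0$ by (12). The bracket in (5) must therefore tend to zero. Substituting $\phi=-\log L-3\log\chi$ in its limit gives $\chi''=0$ in cases II and III, and $L^2\chi''+h\chi'=\chi$ in case I.

The case distinction and the pole of $v$ depend only on $\psi$ and $k$. This proves the last assertion. ∎

### 3.4. The curvature is a power of the support function

We need three more lemmas. The first compares the different roots of $P(Y)=c$.

**Lemma 5.** *We have $P(Y)=c_0+C(Y-y_0)^e$. One can take $y_0=0$ in case II, and in case I when $k\ne1$.*

*Proof.* Let $\tilde y$ be any root of $P(Y)=P(y)$. In case III, both $y$ and $\tilde y$ are affine in $h$. In case I with $k=1$, (9) gives $L=h$, and both are affine in $h^2$.

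In case II, continue the identity $P(\tilde y)=P(y)$ to large $h$. Since $k+2>2$, its first two terms show that both roots have the same $\beta$. So $\tilde y/y$ is constant.

Consider case I with $k\ne1$. If $\tau\ne0$, then $\chi$ is a linear combination of $h$ and $L$, so $\sigma$ has order $-1/2$ or $-2$ at $h=\sqrt\tau$. Wherever $L\ne0$, its order is $0$ or $-3$. Thus $\sigma$ determines $\tau$, which is therefore the same for both roots.

Given $\tau$, the sign of $L$ determines $y$ up to a factor, by (9). The two signs give solutions of orders $h^{1+k}$ and $h^{1-k}$ at infinity. As $P(\tilde y)=P(y)$, the signs agree, and $\tilde y/y$ is again constant.

In every case $P$ is invariant under $e$ distinct affine maps. These form the group of rotations of order $e$ about a point $y_0$. When the maps are linear, we may take $y_0=0$. ∎

The functions $c(h)$ and $\sigma(h)$ are now algebraic. Identity (4) says that $F-c$ divides a polynomial on $\mathcal Q$ of bounded degree. This is an algebraic condition on the coefficients, so it persists under analytic continuation in $h$. As $F$ is onto, we conclude that

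$$\sigma\text{ has no pole where }c\text{ is holomorphic and }c'\ne0.\tag{13}$$

By (8) and Lemma 5, the equation $F=c_0$ has exactly $e$ Puiseux roots with $Y\to y_0$, counted with multiplicity. We call them the *central branches*.

**Lemma 6.** *Let $e\le4$. Suppose that at some $h_0\ne0$ the function $c-c_0$ has a zero of order $e$ and $\sigma$ has a triple pole. Then every non-null central branch has multiplicity $e/2$ and lies on the complexification of a real great circle.*

*Proof.* Let $Z$ be the component of $\{F=c_0\}$ containing the branch. Write its multiplicity as $re$, where $0<r\le1$. Near a generic point of $Z$, use complex arc length along $Z$ and signed normal distance $x$ as coordinates. Then

$$h=h_0+ux^r+\cdots,\qquad\sigma\sim Cu^{-3}x^{-3r},$$

where $u\ne0$ is a function on $Z$. If $r=1$, then $h$ is holomorphic and $\det A$ is bounded, a contradiction.

For $r<1$, let $\kappa$ be the geodesic curvature of $Z$. The normal entry of $A$ is asymptotic to $r(r-1)ux^{r-2}$, and the mixed entry is $O(x^{r-1})$. If $\kappa\neq0$, the tangential entry is asymptotic to $\kappa rux^{r-1}$. Then (4) gives $2r-3=-3r$, that is $r=3/5$. This is impossible for $e\le4$.

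So $Z$ is geodesic, and the tangential entry tends to $h_0$. Now (4) gives $r=1/2$ and shows that $u$ is constant.

Write $Z=\{\ell=0\}$ with $\ell$ linear. Then $F-c_0=\ell^{e/2}F_1$, where $F_1$ is a nonzero constant on $Z$. Hence no other component meets $Z$ in $\mathcal Q$. Every complex linear form on $\mathbb C^3$ vanishes at some real unit vector. Therefore $c_0$ is real, and the conjugate of $Z$ is a component that meets $Z$. It must equal $Z$. ∎

**Lemma 7.** *In case I, $\tau=0$.*

*Proof.* Suppose that $\tau\ne0$. Then $k\ne1$ by (9). Put $\alpha=h+L$ and $E=L\partial_h=\alpha\partial_\alpha$. The function $\chi$ is a linear combination of $\alpha$ and $1/\alpha$. From (9), with one constant $C_1\neq0$,

$$2L=\alpha-\frac\tau\alpha,\qquad y'=C_1\alpha^k,\qquad y=\frac{C_1}2\alpha^k\Big(\frac\alpha{k+1}-\frac\tau{(k-1)\alpha}\Big).$$

We compare $z$ with two exact solutions of (10) that have the same leading term:

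$$z_+=y\delta^k,\qquad z_-=y\delta^k(1+z_-^2)^k.$$

They solve (10) with $\sigma$ replaced, respectively, by

$$\sigma_+=\frac{k^2\tau^3}{(k-1)^3L\alpha^3},\qquad\sigma_-=\frac{k^2\alpha^3}{(k+1)^3L}.$$

The first assertion follows by substitution. The second follows from it by replacing $(k,L)$ with $(-k,-L)$ and interchanging $\zeta_0$ and $\zeta_2$.

By (8) and Lemma 5, every coefficient of $z$ is a Laurent polynomial in $y$. The coefficients of $z_\pm$ are multiples of odd powers of $y$. If $k<1$, then (6) adds an arbitrary constant to the coefficient of $\delta$ in $z$ and leaves earlier terms unchanged. We use it to remove the constant term of that Laurent polynomial.

Let $(z_*,\sigma_*)=(z_-,\sigma_-)$ if $\chi$ is a multiple of $1/\alpha$, and $(z_*,\sigma_*)=(z_+,\sigma_+)$ otherwise. We claim that $z=z_*$. If not, write $z-z_*=\rho\,\delta^l+\cdots$, where $l>k$ and $\rho\ne0$ is a Laurent polynomial in $y$.

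Equation (10) consists of the quadratic part $((1-D^2)z-hz')z''+(Dz')^2$ and a quartic part. Subtract the equations for $z$ and $z_*$, and use (9). If $\sigma\neq\sigma_*$, then necessarily $l\le3k$. The terms of order $k+l$ give

$$\big((E-l)^2-1\big)\rho=\begin{cases}(\sigma-\sigma_*)Ly'^3/k,&l=3k,\\0,&l\ne3k.\end{cases}\tag{14}$$

Suppose first that the right side is zero. Then $\rho$ is a linear combination of $\alpha^{l+1}$ and $\alpha^{l-1}$. At $\alpha^2=\tau$ we have $y\ne0$ and $Ey=0$. Hence $Ef$ vanishes there for every Laurent polynomial $f$ in $y$.

Taking $f=\rho$ shows that $E\rho$ is a multiple of $\alpha^lL$, so $d\rho/dy$ is a multiple of $\alpha^{l-k}$. Taking $f=d\rho/dy$ shows that this multiple is zero. Thus $\rho$ is constant, and (14) gives $l=1$. This contradicts our normalization.

Suppose next that the right side is not zero. When $\chi$ involves both $\alpha$ and $1/\alpha$, the function $(E^2-1)\chi^{-1}$ is a nonzero multiple of $\chi^{-3}$. Solving (14) therefore gives, in all cases,

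$$\rho=\alpha^{3k}\big(C\alpha^{\mp3}+O(|\alpha|+|\alpha|^{-1})\big)\quad\text{as }\alpha\to0\text{ or }\infty,$$

with the upper sign for $z_*=z_+$. So $\rho/y^3$ has a finite nonzero limit at one end and tends to zero at the other. If $k<1$, then $y\to\infty$ at both ends. If $k>1$, the ends correspond to $y\to0$ and $y\to\infty$. Neither behavior is possible for a Laurent polynomial. This proves the claim.

It follows that $F-c_0$ equals $C(\zeta_1\zeta_0^k)^e$ or $C(\zeta_1\zeta_2^{-k})^e$ on an open subset of $\mathcal Q$. The field $V=\zeta_0\partial_{\zeta_0}-\zeta_2\partial_{\zeta_2}$ is a complex linear combination of rotation fields, and $V(F-c_0)=ek(F-c_0)$. Hence both $F-c_0$ and $(F-c_0)^2$ have mean zero on $\mathbb S^2$. This is impossible for a real nonconstant $F$. ∎

*Proof of Proposition 1.* Consider cases II and III first. By Lemma 5, for some constant $\beta$,

$$F-c_0=CG^N,\qquad G=h-\beta,$$

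where $N=e(k+2)>2$ in case II and $N=e$ in case III. By (13), $\chi$ can vanish only at $\beta$. Hence $\sigma=CG^{-j}$ with $j\in\{0,1,3,4\}$. We are done if $\beta=0$ or $j=0$, so suppose that neither holds. Then $N\ne1$ by (13).

Expanding the determinant in (4) gives

$$\beta^2+r_1G+r_2G^2=CG^{-j},$$

with $r_1,r_2$ rational on $\mathcal Q$. By continuation, this identity persists when $G$ is multiplied by a power of $\exp(2\pi i/N)$. If $N>2$, averaging over these powers gives $\beta^2=0$ or $\beta^2=CG^{-j}$, and both are impossible.

There remains case III with $e=2$ and $j=3$. Its central branches are neither null nor geodesic, which contradicts Lemma 6.

Now consider case I. By Lemmas 4 and 7,

$$\sigma=h^{-1}(\lambda_1h+\lambda_2/h)^{-3}.$$

If $\lambda_1\lambda_2=0$, the proposition holds with $j=4$ or $j=-2$. Otherwise $\sigma$ has a triple pole at some $h_0\neq0$. For $k\ne1$ we have $c=c_0+Ch^{e(1\pm k)}$, which contradicts (13). So $k=1$, and Lemma 5 and (13) give

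$$F-c_0=CG^e,\qquad G=h^2-h_0^2,\qquad h^4\sigma=C(1+h_0^2/G)^3.$$

The quantity $h^4\det A$ is the Hessian determinant in $\mathbb R^3$ of the homogeneous extension of $h^2/2$. It therefore equals $\sum_{q=0}^3r_qG^q$, with $r_q$ rational on $\mathcal Q$. If $e\ge5$, multiply the identity $h^4\det A=h^4\sigma$ by $G$ and average over the $e$ values of $G$. This gives $0=3Ch_0^2$, which is false. Thus $e\le4$.

The central branches have $w\to1$, so they are not null. By Lemma 6, each has multiplicity $e/2$ and lies on a complexified real great circle. The plane of this circle contains the null direction corresponding to $(s,\delta)=(0,0)$, and also its conjugate. The circle is therefore unique.

Its equation is $s+\lambda(s^2+\delta^2)=0$ for some $\lambda$, and this has only one root $s(\delta)$ tending to zero. It accounts for only $e/2$ of the $e$ central branches, a contradiction. ∎

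### 3.5. A counter-example in dimension four and higher

In the plane, an infinite set $\widetilde H(\xi)$ forces $K$ to be an ellipse, by [3, Proposition 1] after standardization. So for smooth convex bodies in dimensions two and three, infinite repetition with positive probability forces a continuous affine symmetry. This stops at dimension three.

**Theorem 2.** *For every $d\ge4$ there is a smooth convex body in $\mathbb R^d$, arbitrarily close to the unit ball, whose affine symmetry group is finite and for which $H(\xi)$ contains a manifold of dimension $d-3$ for almost every $\xi$.*

*Proof.* Let $m=\lfloor d/2\rfloor$, let $e_1,\dots,e_d$ be the standard basis, and choose distinct $t_1,\dots,t_m\in(0,\pi/2)$. Put

$$E_1=\operatorname{span}(e_1,\dots,e_{d-m}),\qquad E_2=\operatorname{span}\{\cos t_i\,e_i+\sin t_i\,e_{d-m+i}:1\le i\le m\}.$$

Then $E_1\cap E_2=\{0\}$. Let $\pi_1,\pi_2$ be the orthogonal projections onto these subspaces. The eigenvalues of $\pi_1+\pi_2$ are $1\pm\cos t_i$, together with $1$ if $d$ is odd. They are all simple.

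Take a smooth $\varphi\ge0$ on $[0,1]$ with its only maximum at $1$. Choose its support so close to $1$ that the functions $f_i(\theta)=\varphi(|\pi_i\theta|^2)$ have disjoint supports on the sphere. Let $K$ have radial function $1+\varepsilon f_1+\varepsilon f_2$. For small $\varepsilon>0$, it is smooth, convex and origin-symmetric.

Let $K_i$ have radial function $1+\varepsilon f_i$, and let $\mathbb B$ be the unit ball. Then

$$\mathbf 1_K=\mathbf 1_{K_1}+\mathbf 1_{K_2}-\mathbf 1_{\mathbb B}.$$

The body $K_i$ is invariant under $O(E_i)\times O(E_i^\perp)$. For unit $\xi$, the law of $\xi^\top X$ thus depends only on $(|\pi_1\xi|^2,|\pi_2\xi|^2)$. The constant rank theorem gives the assertion about $H(\xi)$.

The affine symmetries of $K$ form a compact linear group. An element close to the identity maps a spherical patch of $\partial K$ into the unit sphere, so it is orthogonal. It then preserves the set of farthest points of $K$, and hence each $E_i$. So it commutes with $\pi_1+\pi_2$, and must be the identity. The group is discrete and therefore finite. ∎

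## 4. Application to the identification of axes

We use the notation of [3]. For $u\in\mathbb S^2$, let $R_u=2uu^\top-I$. For $\mathfrak H=\{\theta_1,\theta_2\}\subset\mathbb S^2$, put

$$\mathcal U=\{u:R_uX\overset d=X\},\qquad\mathcal U^{\mathfrak H}=\{u:\theta_i^\top R_uX\overset d=\theta_i^\top X,\ i=1,2\}.$$

Thus $\mathcal U$ is the set of true axes, and $\mathcal U^{\mathfrak H}\supset\mathcal U$ is the set of axes accepted by two projections.

**Theorem 3.** *Let $K\subset\mathbb R^3$ be a smooth convex body other than a ball. Let $\theta_1,\theta_2$ be independent with distribution $\nu$, let $\Pi$ be their span, and let $u_0$ be a unit normal to $\Pi$. The following hold almost surely.*

*(i) If $K$ is neither an ellipsoid nor a body of revolution, then $\mathcal U^{\mathfrak H}=\mathcal U$ when $K\ne-K$, and $\mathcal U^{\mathfrak H}=\mathcal U\cup\{\pm u_0\}$ when $K=-K$.*

*(ii) If $K$ is an ellipsoid or a body of revolution, then $\mathcal U^{\mathfrak H}\setminus\mathcal U$ contains a direction in $\Pi$.*

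*In particular, $\mathcal U^{\mathfrak H}=\mathcal U$ almost surely if and only if $K$ is neither centrally symmetric nor a body of revolution.*

*Proof.* (i) By Corollary 1, $H(\theta_1)$ is almost surely finite, so the conditioning argument of [3, Theorem 1] applies. An accepted $u$ that is not orthogonal to $\theta_1$ is proportional to $\theta_1+\eta$ for some $\eta\in H(\theta_1)$. Given $\theta_1$, there are finitely many such candidates.

For each candidate outside $\mathcal U$, some polynomial $m_q-m_q\circ R_u$ is nonzero, so $\theta_2$ rejects it almost surely. Interchanging the two directions, we see that only $\pm u_0$ can be falsely accepted.

Now $R_{u_0}\theta_i=-\theta_i$. Thus $u_0$ is accepted if $K=-K$. Otherwise a nonzero odd moment rejects it almost surely.

(ii) If $K$ has axis of revolution $\eta$, let $u$ be the normalized projection of $\eta$ onto $\Pi$. Then $(R_u\theta_i)^\top\eta=\theta_i^\top\eta$, so $u$ is accepted. Almost surely $R_u\eta\ne\pm\eta$. Only a ball has two axes of revolution, so $u\notin\mathcal U$.

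If $K$ is an ellipsoid with three distinct semiaxes, let $u$ be a principal direction of the quadratic form $m_2$ restricted to $\Pi$. Then $R_u$ preserves this restricted form, so $u$ is accepted. Almost surely $\Pi$ contains no axis of $K$.

The last assertion follows because $u_0\notin\mathcal U$ almost surely, by [3, Proposition 2]. ∎

Smoothness enters the proof of Theorem 1 through the Laplace expansion and the passage from Proposition 1 to the whole boundary. We do not know whether the theorem holds for all convex bodies in $\mathbb R^3$.
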